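# Grokking probability of random tensor-network attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the grokking probability of the tensor-network attention model of Žunkovič and Ilievski depends on the bond dimension $d$. For Gaussian attention tensors and binary inputs, we prove that it equals $(2/e)^{d/2+o(d)}$ for every local rule of range at most $(1-\epsilon)\log_2 d$. The same formula gives the probability of beating random guessing on long inputs, and the probability that two real Ginibre matrices share an invariant cone. We then show that a mean $\theta/\sqrt d$ in the tensor entries produces a sharp transition at $\theta=1$, from test error $1/2$ to grokking of every fixed local rule. Above the transition, we find the effective dimension of the features in closed form.

## 1 Introduction

Grokking is a drop of the test error that occurs after the training data have been fitted [1]. Žunkovič and Ilievski [2] studied it in a tensor-network student that learns a local rule, such as the rule-30 cellular automaton. With its attention tensor held fixed, the student maps inputs of all lengths into one finite-dimensional feature space, where a perceptron classifies them.

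Only some attention tensors make the two classes linearly separable. The fraction of Gaussian tensors that do is called the *grokking probability* in [2], where it is estimated numerically for rule 30 at bond dimension $d=2$. What happens when the student is made larger? The number of features grows as $d^2$, which suggests that separation becomes easy. We show that it becomes exponentially unlikely, at a rate that does not depend on the rule.

**Main contributions–** For an alphabet of $q\ge2$ letters we prove the following.

- The grokking probability is $(qe^{1-q})^{d/2+o(d)}$ for every rule of range at most $(1-\epsilon)\log_qd$. This range is optimal to leading order. For a fixed rule, gradient descent on inputs of bounded length comes arbitrarily close to the rate.
- Outside an event with the same exponential rate, the test error tends to $1/2$ on long inputs, however the classifier and the boundary vectors are trained.
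- The probability that $q$ real Ginibre matrices share an invariant cone is also $(qe^{1-q})^{d/2+o(d)}$.
- A small positive mean restores grokking above an exact threshold. The effective dimension of the features then has an explicit finite limit as $d\to\infty$.

**Broader impact–** In this model, the difficulty of length generalisation lies in keeping the sign of a long matrix product under control. On the exponential scale, the rule itself costs nothing further. The results also give an initialisation under which a large student with untrained attention provably generalises to all lengths.

## 2 Related work

Solvable accounts of grokking after [2] include linear estimators [3] and homogeneous networks with weight decay [4]. They concern inputs of fixed size. For the tensor-network student, [2] gives suitable attention tensors of dimension $4^K$ for rules of range $K$. We know of no earlier asymptotic result for random tensors. That contracting random recurrent networks organise their states by the most recent letters is a known idea [5].

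Protasov [6] proved that an irreducible family of matrices has an invariant cone exactly when its $L_1$ spectral radius equals the largest positive eigenvalue of its mean. Mejstrik and Protasov [7] gave algorithms for the cone problem and tested them on Gaussian pairs. Our formula appears to be the first asymptotic result on the probability of a cone. Guivarc'h and Le Page [8] showed that, without an invariant cone, a random matrix product has a symmetric stationary law on the sphere. Lemma 1 is a uniform variant of the ideas in [6, 8].

Transitions caused by a small positive mean are known in the contraction of two-dimensional networks of independent tensors [9, 10]. In our setting the same matrices are reused arbitrarily often. This also separates the problem from products of freshly sampled Gaussian matrices [11].

From random matrix theory we use the large deviations of the Ginibre spectral radius [12], the change of variables for a real eigenvalue [13], and the outlier theorem [14]. We adapt the Gaussian reduction to Hessenberg form [15] to several matrices. The asymptotic orthogonality of distinct Gaussian words goes back to free probability [16]. The main new steps are a superexponential lower-tail bound for the $L_1$ spectral radius (Lemma 2) and a construction that attains the resulting rate (Proposition 4).

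## 3 Learning local rules with random attention

### 3.1 Teacher and student models

Fix $q\ge2$ and let $\Sigma=\{0,\dots,q-1\}$. The setting of [2] is $q=2$. We write an input with one marked position as $lar$, where $a$ is the marked letter and $l,r$ are words. A *$K$-local rule* is a map $f:\Sigma^K\times\Sigma\times\Sigma^K\to\{\pm1\}$. It assigns a label $y$ to the window of radius $K$ around the mark. We use open boundary conditions, so inputs are padded with zeros.

The student consists of attention matrices $A_a\in\mathbb R^{d\times d}$, classifier matrices $B_a$, and non-zero boundary vectors $v^{\rm L},v^{\rm R}$. For a word $w=w_1\cdots w_n$ put $A_w=A_{w_1}\cdots A_{w_n}$. With the one-hot embedding $\phi$, the feature vector and the output are
$$
z=\frac{A_l^Tv^{\rm L}}{|A_l^Tv^{\rm L}|}\otimes\phi(a)\otimes\frac{A_rv^{\rm R}}{|A_rv^{\rm R}|},\qquad
\hat y=B\cdot z=\frac{(v^{\rm L})^TA_lB_aA_rv^{\rm R}}{|A_l^Tv^{\rm L}|\,|A_rv^{\rm R}|}.
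$$
The test error at length $M$ is $E_M=\frac12(1-\mathbb E[y\,\mathrm{sgn}\,\hat y])$, with the input and the mark uniformly distributed. Zero test error means $E_M=0$ for all $M$.

We train $B$ on all $N_{\rm tr}$ marked inputs of one length $M_{\rm tr}$, by the gradient flow
$$
\dot B=-\nabla\mathcal R,\qquad \mathcal R(B)=\frac1{2N_{\rm tr}}\sum(\hat y-y)^2+\frac{\lambda_2}2|B|^2. \tag{1}
$$

The features do not depend on the scale of $A$. We may therefore replace standard Gaussian attention matrices by independent *Ginibre matrices*, whose entries are independent $\mathcal N(0,1/d)$ variables.

### 3.2 Grokking probability

As in [2], the default boundary vectors are the leading left and right eigenvectors of $A_0$. We consider three probabilities.

- $P_{\rm G}(f)$ is the probability that $A_0$ has a simple real eigenvalue of strictly largest modulus and that, with the default boundary vectors, some $B$ has zero test error on $f$.
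- $P_{\rm weak}$ is the probability that $A$ is not at chance level. We say that $A$ is *at chance level* if, for every $K$, we have $E_M\to1/2$ as $M\to\infty$, uniformly over $K$-local rules, classifiers and boundary vectors.
- $P_{\rm cone}$ is the probability that all $A_a$ map one non-zero, closed, convex, pointed cone into itself.

**Theorem 1.** *Fix $0<\epsilon<1$. For each $d$ let $f_d$ be any $K$-local rule with $K\le(1-\epsilon)\log_qd$. Then*
$$
P_{\rm G}(f_d),\ P_{\rm weak},\ P_{\rm cone}\;=\;\big(qe^{1-q}\big)^{d/2+o(d)}. \tag{2}
$$
*Moreover, for a fixed rule and any $\eta>0$, there are $M_{\rm tr}$ and $\lambda_2>0$, independent of $d$, with the following property. For large $d$, with probability at least $(qe^{1-q})^{d/2}e^{-\eta d}$, the flow (1) reaches zero test error in finite time from every initial classifier.*

The range in Theorem 1 is optimal to leading order, by the sign-rank count of [17]. Put $n=q^K$. If any student represents $f$, then $f(\cdot,0,\cdot)$ is the sign pattern of an $n\times n$ matrix of rank at most $d$. Warren's theorem [18] says that $m\ge k$ quadratic polynomials in $k$ variables have at most $(8em/k)^k$ strict sign patterns. Taking $m=n^2$ and $k=2nd$ gives $(4en/d)^{2nd}$, which is below $2^{0.6n^2}$ when $n\ge32d$. Hence, for $K\ge\log_q(32d)$, all but a fraction $2^{-0.4n^2}$ of the rules have $P_{\rm G}=0$.

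### 3.3 Biased attention tensors

Following [2], let $D_{\rm eff}$ be the exponential of the entropy of the normalised covariance spectrum of the unit left context vector $A_l^Tv^{\rm L}/|A_l^Tv^{\rm L}|$. We take $l$ uniform among words of any given length at least $\log_qd$.

**Theorem 2.** *Let the attention entries be independent $\mathcal N(\theta/\sqrt d,1)$ variables, with $\theta\ge0$ fixed, and let $d\to\infty$.*

1. *If $\theta<1$, then $A$ is at chance level with probability tending to one.*
2. *If $\theta>1$, then for every fixed local rule there are $M_{\rm tr}$ and $\lambda_2>0$ such that, with probability tending to one, the flow (1) reaches zero test error in finite time from every initial classifier. In addition, in probability,*
$$
D_{\rm eff}\to\frac{(q-1)\theta^2}{\theta^2-1}\,\big(q\theta^2\big)^{1/(\theta^2-1)}. \tag{3}
$$

Section 4 proves the upper bounds in (2) and the case $\theta<1$. Section 5 proves the remaining statements.

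## 4 Typical attention tensors

### 4.1 Test error on long inputs

Write $\rho$ for the spectral radius, and define the mean matrix and the $L_1$ spectral radius by
$$
\bar A=\frac1q\sum_aA_a,\qquad \rho_1=\lim_{n\to\infty}\Big(q^{-n}\sum_{|w|=n}\|A_w\|\Big)^{1/n}.
$$
Since $\bar A^n$ is the average of the products of length $n$, we have $\rho(\bar A)\le\rho_1$. A strict inequality means that long products cancel one another.

**Lemma 1.** *For $d\ge2$ and Lebesgue-almost every $A$, the following holds. If $\rho(\bar A)<\rho_1$, then there is no common invariant cone, and*
$$
m_n:=\sup_{\ell,u\in\mathbb R^d}\Big|q^{-n}\sum_{|w|=n}\mathrm{sgn}(\ell^TA_wu)\Big|\longrightarrow0 .
$$

The proof is in Appendix A. To apply it, put the mark at a position $i>K$ and condition on all letters except the first $i-K-1$. The label is then fixed. The output has the sign of $(v^{\rm L})^TA_wu$, where $u$ is fixed and $w$ is uniform of length $i-K-1$. Therefore
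$$
|2E_M-1|\le\frac1M\Big(K+\sum_{n<M}m_n\Big), \tag{4}
$$
and $\rho(\bar A)<\rho_1$ implies that $A$ is at chance level.

### 4.2 Growth of the context vectors

Typically $\rho(\bar A)\approx q^{-1/2}$. The equality $\rho(\bar A)=\rho_1$ could arise from a large $\rho(\bar A)$ or from a small $\rho_1$. We now exclude the second possibility on every exponential scale.

**Lemma 2.** *For Ginibre matrices and any $\epsilon,T>0$, we have $\mathbb P(\rho_1\le1-\epsilon)\le e^{-Td}$ for all large $d$.*

*Proof.* Fix a length $L$ and a number $0<\eta\le1/8$. Consider the seminorm
$$
N(u)=q^{-L}\sum_{|w|=L}|A_wu| .
$$
If $N(u)\ge\eta|u|$ for all $u$, iteration gives $\rho_1\ge\eta^{1/L}$. We bound the probability that this fails, with constants that do not depend on $L$.

**One vector–** Fix a unit vector $u$. Order the words of length at most $L$ first by length and then lexicographically, so that $w'<w$ is equivalent to $aw'<aw$. Apply Gram–Schmidt to the vectors $A_wu$ in this order. Call the resulting unit vectors $e_w$, and put $D_w=\langle e_w,A_wu\rangle$.

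The vector $A_wu-D_we_w$ is a combination of vectors preceding $A_wu$. Hence $A_{aw}u-D_wA_ae_w$ is a combination of vectors preceding $A_{aw}u$. It follows that $D_{aw}=\xi_{aw}D_w$, where $\xi_{aw}e_{aw}$ is the component of $A_ae_w$ orthogonal to all earlier vectors.

Before this step, $A_a$ has been evaluated only on the $e_{w'}$ with $w'<w$, which are orthogonal to $e_w$. Conditionally on the past, $A_ae_w$ is therefore $\mathcal N(0,\mathbb 1/d)$. Thus the $\xi_s$ are independent, and $d\xi_s^2$ is chi-squared with $d-O_L(1)$ degrees of freedom. For fixed $0<\alpha<1$, Stirling's formula gives
$$
\frac1d\log\mathbb E\,\xi_s^{-\alpha d}\to\frac{(1-\alpha)\log(1-\alpha)+\alpha}2\le\frac{\alpha^2}2 .
$$
Now $|A_wu|\ge D_w$, and $D_w$ is the product of $\xi_s$ over the non-empty suffixes $s$ of $w$. By the arithmetic–geometric mean inequality,
$$
N(u)\ge\prod_{1\le|s|\le L}\xi_s^{\,q^{-|s|}} .
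$$
We use the moment formula with $\alpha=\frac32q^{-|s|}\le\frac34$ and obtain
$$
\mathbb E\,N(u)^{-3d/2}\le\exp\Big(\frac{9d}8\sum_{j\ge1}q^{-j}+o(d)\Big)\le e^{2d}.
$$
Hence, for large $d$,
$$
\mathbb P(N(u)\le t)\le(e^2t^{3/2})^d. \tag{5}
$$

**A bound on the Frobenius norms–** Let $\mathcal T$ be the event that $\|A_w\|_F\le3\sqrt d$ for all $|w|=L$. For $R>2$, the set $\Omega=\{\max_a\|A_a\|\le R\}$ has probability at least $1-qe^{-d(R-2)^2/2}$. On $\Omega$, the function $d^{-1/2}\|A_w\|_F$ is $LR^{L-1}d^{-1/2}$-Lipschitz in the entries. Its second moment equals $\mathbb E|A_wu|^2$, which tends to one (see Lemma 3). A Lipschitz extension from $\Omega$ therefore has median at most $2$ for large $d$. Gaussian concentration gives $\mathbb P(\Omega\setminus\mathcal T)\le e^{-cd^2}$ with $c=c(q,L,R)>0$. Since $R$ is arbitrary, $\mathbb P(\mathcal T^c)$ decays faster than any exponential.

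**All vectors–** Let $\gamma$ be the law $\mathcal N(0,\mathbb 1/d)$ of an auxiliary vector $g$. On $\mathcal T$ we have $\int N\,d\gamma\le3$. By Markov's inequality, $U=\{g:|g|\le4,\ N(g)\le12\}$ has $\gamma(U)\ge1/2$.

Suppose that a unit vector $u$ has $N(u)<\eta$. Every $g\in u+\eta U$ then satisfies $\frac12\le|g|\le\frac32$ and $N(g/|g|)\le26\eta$. Comparing Gaussian densities gives
$$
\gamma(u+\eta U)\ge\tfrac12\eta^de^{-9d/8}.
$$
On the other hand, (5) bounds the joint probability, over $A$ and $g$, that $N(g/|g|)\le26\eta$. Dividing the two estimates gives
$$
\mathbb P\Big(\mathcal T\cap\Big\{\min_{|u|=1}N(u)<\eta\Big\}\Big)\le(C_0\sqrt\eta)^d
$$
for large $d$, with an absolute constant $C_0$. First choose $\eta$ with $C_0\sqrt\eta\le e^{-2T}$. Then choose $L$ with $\eta^{1/L}>1-\epsilon$. ∎

### 4.3 Grokking probability: upper bound

**Case $\theta=0$–** The matrix $S=\sqrt q\,\bar A$ is Ginibre. By [12, Theorem 1.2], for $x\ge1$,
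$$
\mathbb P(\rho(S)\ge x)\le e^{-dI(x)+o(d)},\qquad I(x)=\frac{x^2-1}2-\log x. \tag{6}
$$
Lemma 1 and (4) bound each of the three probabilities in Theorem 1 by
$$
\mathbb P(\rho(\bar A)=\rho_1)\le\mathbb P(\rho_1\le1-\eta)+\mathbb P\big(\rho(S)\ge\sqrt q(1-\eta)\big).
$$
Apply Lemma 2 and (6), and let $\eta\to0$. Since $e^{-I(\sqrt q)}=(qe^{1-q})^{1/2}$, this proves the upper bounds in (2).

**Case $0<\theta<1$–** After rescaling, the biased matrices are $A_a=G_a+\theta vv^T$, with $G_a$ Ginibre and $v=(1,\dots,1)/\sqrt d$. Their likelihood ratio with respect to the unbiased law has second moment $e^{q\theta^2d}$. By Cauchy–Schwarz, Lemma 2 holds for them too.

For a Ginibre matrix $S$ and fixed $c\ge0$, the outlier theorem [14] gives $\rho(S+cvv^T)\to\max(1,c)$ in probability. Thus $\rho(\bar A)\to\max(q^{-1/2},\theta)<1$, and $\rho(\bar A)<\rho_1$ with probability tending to one. This proves part 1 of Theorem 2.

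## 5 Spiked attention tensors

Let $G_a$ be independent Ginibre matrices, $v$ a fixed unit vector, and $\theta>1$. We study
$$
A_a=G_a+\theta\,bv^T,\qquad b=v-\kappa\sum_cG_cv,\qquad \kappa\in\Big\{0,\frac1{q\theta}\Big\}. \tag{7}
$$
The choice $\kappa=0$ is the biased model. The other choice gives $\bar Av=\theta v$. It will describe unbiased tensors whose mean has an exceptional eigenvalue.

### 5.1 Tensor network map

The vectors $G_wv$ are nearly orthonormal, and so are the vectors $G_w^Tv$. Define the deviations
$$
\delta^{\rm R}(w,t)=\langle G_wv,G_tv\rangle-1_{w=t},\qquad \delta^{\rm L}(w,t)=\langle G_w^Tv,G_t^Tv\rangle-1_{w=t}.
$$
We write $X\prec Y$ if $\|X\|_{L^p}\le Y(\log d)^{O(1)}$ for each fixed $p$.

**Lemma 3.** *Let $\delta$ denote either deviation. Uniformly over words of length $O(\log d)$ and deterministic coefficients of modulus at most one,*
$$
\delta(w,t)\prec d^{-1/2},\qquad \sum_{|w|=k}F_w\,\delta(w,t)\prec q^{k/2}d^{-1/2},
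$$
$$
\sum_{|w|=j,\,|w'|=k}F_{ww'}\,\delta^{\rm L}(w,s)\,\delta^{\rm R}(w',t)\prec q^{(j+k)/2}d^{-1}.
$$

The proof is in Appendix B. The square-root cancellation in the sums is what allows the optimal range in Theorem 1.

**Proposition 4.** *Fix $\theta>1$ and $0<\epsilon<1$. Let $f=f_d$ be $K$-local, with $(q\theta^4)^K\le d^{1-\epsilon}$. In model (7), the following hold with probability tending to one.*

1. *$A_0$ has a simple positive eigenvalue of strictly largest modulus, and the $A_a$ share an invariant cone.*
2. *With the default boundary vectors, some classifier $B^*$ satisfies $\hat y=y+o(1)$ uniformly over marked inputs of all lengths.*
3. *If $K$ and $J$ are fixed, then $|B^*|\le R$, and two marked inputs with the same padded window of radius $J$ satisfy $|z-z'|\le R\theta^{-J}+o(1)$. Here $R=R(q,K,\theta)$ is locally bounded in $\theta>1$.*

*Proof.* Put $\sigma=\theta^{1/4}$, $\eta=\epsilon/8$ and $\omega=d^{-1/3}$. Let $n$ be the least integer with $\sigma^n\ge d^{10}$, so that $K\le n=O(\log d)$. By Markov's inequality, any $d^{O(1)}$ bounds from Lemma 3 hold simultaneously, up to a factor $d^\eta$, with probability tending to one. We use only that many, and work on this event.

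**Norms and tails–** Applying the first bound of Lemma 3 to each coordinate vector gives $\|G_w\|\le\sqrt{2d}$ for $|w|\le n$. Cutting a longer word into blocks gives
$$
\|G_w\|\le\sqrt{2d}\,\sigma^{|w|}\ \text{ for all }w,\qquad \sum_{k>n}\sigma^{-2k}\max_{|w|=k}\|G_w\|=O(d^{-9}). \tag{8}
$$
For $|w|\le n$ we also have $|G_wv|,|G_w^Tv|\le\sqrt2$ and $|G_wb|\le3$. For such words, $\mu(w)=v^TG_wb$ is within $2d^{-1/2+\eta}$ of $1_{|w|=0}$. Together with (8), this gives
$$
\sum_{k\ge0}\sigma^{-2k}\max_{|w|=k}|\mu(w)-1_{k=0}|\le\omega. \tag{9}
$$

**Context vectors–** Call a sequence $(c_k)$ *admissible* if $c_0=1$ and $|c_k/c_{k+1}-\theta|\le\theta\omega$ for all $k$. Then $0<c_k\le\sigma^{-2k}$ for all $k$, and $c_k=\theta^{-k}(1+O(n\omega))$ for $k\le n$.

For a right-infinite word $r$, let $r_{(k)}$ be its prefix of length $k$. For a left-infinite word $l$, let $l_{(k)}$ be its suffix of length $k$. Let $\mathcal U^{\rm R}(r)$ and $\mathcal U^{\rm L}(l)$ be the sets of vectors
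$$
u^{\rm R}=\sum_{k\ge0}c_k\,G_{r_{(k)}}b,\qquad u^{\rm L}=\sum_{k\ge0}c'_k\,G_{l_{(k)}}^Tv, \tag{10}
$$
with admissible coefficients. By (9), $|v^Tu^{\rm R}-1|\le\omega$. Hence
$$
A_au^{\rm R}=\theta(v^Tu^{\rm R})\,b+\sum_{k\ge0}c_k\,G_{ar_{(k)}}b
$$
is a positive multiple of an element of $\mathcal U^{\rm R}(ar)$. In the same way, $A_a^Tu^{\rm L}$ is a positive multiple of an element of $\mathcal U^{\rm L}(la)$.

For $j,k\le n$, Lemma 3 gives
$$
\langle G_{r_{(j)}}b,G_{r_{(k)}}b\rangle=(1+q\kappa^2)1_{j=k}-\kappa1_{|j-k|=1}+o(1).
$$
The left overlaps are $1_{j=k}+o(1)$. Uniformly in (10), we therefore have
$$
|u^{\rm L}|^2\to Z_{\rm L}^2=\frac1{1-\theta^{-2}},\qquad |u^{\rm R}|^2\to Z_{\rm R}^2=\frac{1-\kappa/\theta}{1-\theta^{-2}}. \tag{11}
$$
The closed convex cone generated by all $u^{\rm R}$ is invariant. It is pointed because its generators are bounded and satisfy $v^Tu^{\rm R}\ge1/2$.

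**Boundary vectors–** By (8), $\rho(G_0)\le\sigma$. For complex $|\lambda|\ge\sigma^2$,
$$
\det(\lambda-A_0)=\lambda^{-1}\det(\lambda-G_0)\Big(\lambda-\theta\sum_{k\ge0}\lambda^{-k}\mu(0^k)\Big).
$$
By (9), the last factor differs from $\lambda-\theta$ by at most $\theta\omega$. Its zeros in this region thus satisfy $|\lambda-\theta|\le\theta\omega$. By Rouché's theorem there is exactly one, and by conjugation symmetry it is real. This completes the proof of statement 1.

The corresponding eigenvectors are $\sum_k\lambda^{-k}G_0^kb$ and $\sum_k\lambda^{-k}(G_0^T)^kv$, which have the form (10) for the all-zero word. By induction, every context vector is a positive multiple of a vector (10) for the zero-padded context.

**Classifier–** For $w'\in\Sigma^K$ with prefixes $w'_{(j)}$, define (with $0^0=1$)
$$
b_{w'}=\sum_{j=0}^K\kappa^{K-j}G_{w'_{(j)}}v,\qquad B_a=\theta^{2K}\sum_{w,w'\in\Sigma^K}f(w,a,w')\,(G_w^Tv)\,b_{w'}^T .
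$$
Then $\|B_a\|_F\le4(q\theta)^{2K}\le4d^2$. In $\langle b_{w'},G_tb\rangle$, the leading terms cancel when $t$ is a proper prefix of $w'$. This leaves
$$
\langle b_{w'},G_tb\rangle=1_{t=w'}+\sum_{j=0}^K\kappa^{K-j}\Big(\delta^{\rm R}(w'_{(j)},t)-\kappa\sum_c\delta^{\rm R}(w'_{(j)},tc)\Big).
$$
Insert this into $\theta^{-2K}v^TG_sB_aG_tb$ and group the words $w'$ by their prefix of length $j$. The grouped coefficients have modulus at most $(q\kappa)^{K-j}\le1$. The error thus consists of $O(K+1)$ sums of the types in Lemma 3. Since $q^K\le d$, we obtain, for $|s|,|t|\le n$,
$$
\theta^{-2K}v^TG_sB_aG_tb=f(s,a,t)\,1_{|s|=|t|=K}+O\big((K+1)q^{K/2}d^{-1/2+\eta}\big).
$$
Sum this against the coefficients in (10), and use (8) for the longer words. Since $\theta^{2K}q^{K/2}\le d^{(1-\epsilon)/2}$,
$$
(u^{\rm L})^TB_au^{\rm R}=\theta^{2K}c'_Kc_K\,y+O(d^{\eta-\epsilon/2}\log d)+O(d^{-7})=y+o(1).
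$$
By (11), $B^*=Z_{\rm L}Z_{\rm R}B$ satisfies statement 2.

For fixed $K$, the bound on $\|B_a\|_F$ bounds $|B^*|$. If two contexts agree in the $J$ letters nearest the mark, their vectors (10) differ by at most $6\sum_{k>J}\theta^{-k}+o(1)$. With (11), this gives statement 3. ∎

### 5.2 Test error dynamics

Fix the rule, take $J\ge K$, and train at length $M_{\rm tr}=2J+1$. We work on the event of Proposition 4. For large $d$, the minimiser $B^\lambda$ of the loss satisfies
$$
\mathcal R(B^\lambda)\le\mathcal R(B^*)\le\lambda_2R^2 .
$$
Hence $|B^\lambda|\le\sqrt2R$, and each training residual is at most $R\sqrt{2N_{\rm tr}\lambda_2}$.

The padded window of radius $J$ of any test input is itself a training input, marked at its centre and carrying the same label. By statement 3, the output of $B^\lambda$ on every test input satisfies
$$
|\hat y-y|\le\sqrt2R^2\theta^{-J}+R\sqrt{2N_{\rm tr}\lambda_2}+o(1). \tag{12}
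$$
Choose first $J$ and then $\lambda_2$ so that the right-hand side is below $1/2$. One choice works for all $\theta$ in a compact subinterval of $(1,\infty)$.

The loss is strongly convex, so the flow converges to $B^\lambda$ from every initial condition. All features have norm one. The test error therefore vanishes, at all lengths simultaneously, once $|B-B^\lambda|<1/2$. Taking $\kappa=0$ proves the grokking statement of Theorem 2.

### 5.3 Grokking probability: lower bound

We return to unbiased tensors. Let $\mathcal E$ be an event invariant under simultaneous orthogonal conjugation of the $A_a$. The Ginibre matrix $S=\sqrt q\,\bar A$ is independent of the family $(A_a-\bar A)_a$, whose law has the same invariance.

For each real eigenvalue $x$ of $S$, we can write
$$
S=O\begin{pmatrix}x&h^T\\0&S'\end{pmatrix}O^T,
$$
where the orthogonal matrix $O$ is determined by the unit eigenvector, taken in a half-sphere. The Jacobian of this change of variables is $|\det(x-S')|$ [13]. There are at most $d$ real eigenvalues, so integrating over the half-sphere gives
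$$
d\,\mathbb P(\mathcal E)\ge\frac{(d/2)^{d/2}}{\Gamma(d/2)}\int e^{-dx^2/2}\,\mathbb E_x\big[|\det(x-S')|\,1_{\mathcal E}\big]\,dx. \tag{13}
$$
Under $\mathbb E_x$, the first column of $S$ is $xv$, where $v$ is the first coordinate vector. All other Gaussian variables keep their law. Writing $\theta=x/\sqrt q$ and $\bar G=q^{-1}\sum_aG_a$, this means
$$
A_a=G_a+(\theta v-\bar Gv)v^T,
$$
which is model (7) with $\kappa=1/(q\theta)$.

The prefactor in (13) is $e^{d/2+o(d)}$. For $x>1$, the circular law [19] and (6) give $d^{-1}\log|\det(x-S')|\to\log x$ in probability.

Choose $1<\theta_1<\theta_2$ so close to one that $(q\theta_2^4)^K\le d^{1-\epsilon/2}$. Let $\mathcal E$ be the intersection of the events defining $P_{\rm G}(f_d)$ and $P_{\rm cone}$. By Proposition 4, $\mathbb P_x(\mathcal E)\to1$ for every $x\in[\sqrt q\,\theta_1,\sqrt q\,\theta_2]$.

For any $\eta>0$, the probability that both $\mathcal E$ and $|\det(x-S')|\ge x^de^{-\eta d}$ hold therefore tends to one. By dominated convergence, its integral over this interval tends to the length of the interval. Since $I$ is increasing on $[1,\infty)$ and $\eta$ is arbitrary, (13) gives
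$$
\liminf_{d\to\infty}\frac1d\log\mathbb P(\mathcal E)\ge-I(\sqrt q\,\theta_2).
$$
Letting $\theta_2\downarrow1$ and using $P_{\rm weak}\ge P_{\rm G}$ completes the proof of (2).

For the last claim of Theorem 1, let $\mathcal E$ be the event that $B^\lambda$ satisfies $|\hat y-y|\le1/2$ on all inputs. Fix $\theta_2$ with $I(\sqrt q\,\theta_2)<I(\sqrt q)+\eta$ and repeat the argument, using (12). ∎

### 5.4 Structure formation

It remains to prove (3). Put $J=\lfloor\frac1{16}\log_qd\rfloor$ and $\tau=\theta^{-2}$. With probability tending to one, the Gram matrix of $\{G_w^Tv:|w|\le J\}$ is within $O(d^{-1/4})$ of the identity in operator norm. By polar decomposition, these vectors are within $O(d^{-1/4})$ of an orthonormal family $(e_w)$. By (10), for some $c>0$, every unit left context vector is then within $O(d^{-c})$ of
$$
\sqrt{1-\tau}\sum_{k=0}^J\tau^{k/2}e_{l_{(k)}} . \tag{14}
$$
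The features thus form nested clusters, indexed by the letters nearest the mark.

Let $\Pi_k$ be conditional expectation given the last $k$ letters. The non-zero covariance eigenvalues of (14) are those of its kernel operator, $(1-\tau)\sum_{k\le J}(\tau/q)^k\Pi_k$, restricted to functions of mean zero. They are
$$
(1-\tau)\sum_{k=j}^J(\tau/q)^k,\quad\text{with multiplicity }(q-1)q^{j-1},\qquad1\le j\le J.
$$
After normalisation, level $j$ has total weight $(1-\tau)\tau^{j-1}$, up to an overall error $O(\tau^J)$.

The true covariance differs from that of (14) by $O(d^{-c})$ in trace norm. All errors in the normalised spectrum are therefore polynomially small in $\ell^1$. An error $O(d^{-c})$ on at most $d$ points changes the entropy by $O(d^{-c}\log d)$. Hence the entropy tends to
$$
\sum_{j\ge1}(1-\tau)\tau^{j-1}\log\frac{(q-1)q^{j-1}}{(1-\tau)\tau^{j-1}}=\log\frac{q-1}{1-\tau}+\frac\tau{1-\tau}\log\frac q\tau .
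$$
Its exponential is (3). ∎

## 6 Summary and discussion

**Unbiased attention.** A student can beat chance on long inputs only if its mean attention matrix grows as fast as the average norm of a product. This forces the spectral radius of $\bar A$ from its usual value $q^{-1/2}$ up to $1$. A single real outlier just above $1$ is also sufficient for any given rule in the range of Theorem 1. The grokking probability is the cost of this outlier, which is why the rule does not appear in (2).

**Biased attention.** A mean $\theta/\sqrt d$ supplies the outlier directly. The outlier of $\bar A$ appears at $\theta=q^{-1/2}$, but generalisation begins only at $\theta=1$. Above this point the effective dimension stays finite as $d\to\infty$, in line with the weak dependence on model size that [2] observed in trained students. For large $\theta$ it approaches $q-1$, the dimension of a simplex with one vertex per letter. As $\theta\downarrow1$ it diverges, with $\log D_{\rm eff}\sim\log q/(2(\theta-1))$.

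Our results concern fixed attention tensors and open boundary conditions. We have not determined the $o(d)$ term in (2), the behaviour at $\theta=1$, or the input length at which a typical student falls to chance level. The training length in (12) grows as $\theta\downarrow1$, so training at the fixed length $M_{\rm tr}=3$ used in [2] may have a different rate.

## Appendix A. Signs of long products

Here we prove Lemma 1.

**Generic tensors–** Let $H$ be the Zariski closure in $GL_d(\mathbb C)$ of the semigroup generated by the $A_a$. It is a group. For almost every $A$, the eigenvalues of $A_0$ are multiplicatively independent, and so are those of $A_1$. Then $H$ contains the two maximal tori determined by their eigenbases.

The Lie algebra of $H$ therefore contains $A_1$ and all matrices that are diagonal in the eigenbasis of $A_0$. For almost every $A$, all entries of $A_1$ in that basis are non-zero. Invariance under conjugation by the diagonal torus then puts every matrix unit in the Lie algebra. Thus $H=GL_d(\mathbb C)$.

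It follows that the semigroup and its transpose are strongly irreducible. We use two standard consequences of Zariski density.

- By [20], there are words $p_j$ such that $A_{p_j}/\|A_{p_j}\|$ tends to a rank-one matrix $\psi\zeta^T$.
- By [21, Part A, Chapter III], for uniform $w\in\Sigma^n$, the law of the line through $A_w^T\ell$ converges weakly as $n\to\infty$, uniformly in $\ell\ne0$. The limit $\nu$ gives zero mass to every hyperplane.

**A sign criterion–** The following argument is the easy direction of the criterion in [6]. Suppose that $\ell,u\ne0$ and that, for each $n$, the numbers $\ell^TA_wu$ with $|w|=n$ are all non-negative or all non-positive. We claim that $\rho_1=\rho(\bar A)$.

By irreducibility, choose words $\alpha_i,\beta_j$ such that $(\ell^TA_{\alpha_i})_i$ and $(A_{\beta_j}u)_j$ are bases. Then
$$
\|X\|_*=\sum_{i,j}|\ell^TA_{\alpha_i}XA_{\beta_j}u|
$$
is a norm. The sign assumption gives $q^{-n}\sum_{|w|=n}\|A_w\|_*=\|\bar A^n\|_*$, and taking $n$th roots proves the claim. An invariant cone provides such vectors, with $u$ in the cone and $\ell$ in its dual. This proves the first assertion of Lemma 1.

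**Decay of the mean sign–** Put $h_n(\ell,u)=q^{-n}\sum_{|w|=n}\mathrm{sgn}(\ell^TA_wu)$. Then
$$
h_n(\ell,u)=q^{-s}\sum_{|w|=s}h_{n-s}(\ell,A_wu), \tag{15}
$$
so $m_n$ decreases to a limit $m$. Suppose that $m>0$.

We first show that there is $\Delta>0$ such that, for all large $n$ and all unit vectors,
$$
|u-u'|\le\Delta\quad\Longrightarrow\quad|h_n(\ell,u)-h_n(\ell,u')|\le m. \tag{16}
$$
The difference is at most twice the probability that $|\langle A_w^T\ell,u\rangle|\le\Delta|A_w^T\ell|$. If (16) failed along sequences $\Delta\to0$ and $n\to\infty$, we could pass to a subsequence along which $u$ converges. The portmanteau theorem would then give a hyperplane of $\nu$-mass at least $m/2$, which is impossible.

Choose unit vectors with $h_n(\ell_n,u_n)\to m$, and pass to a subsequence with $u_n\to u$. Each term in (15) is at most $m_{n-s}$, and their average tends to $m$. Hence $h_{n-|w|}(\ell_n,A_wu_n)\to m$ for every fixed word $w$. The function $h_n$ is odd in its second argument and invariant under positive rescaling. By (16), whenever $|w|=|w'|$, the unit vectors along $A_wu$ and $-A_{w'}u$ are at distance at least $\Delta$.

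Suppose now that $\zeta^TA_wu>0>\zeta^TA_{w'}u$ for two words of equal length. The directions of $A_{p_jw}u$ and $-A_{p_jw'}u$ would both tend to that of $\psi$, contradicting this separation. The sign criterion therefore applies to $\zeta$ and $u$, and gives $\rho_1=\rho(\bar A)$. Thus $\rho(\bar A)<\rho_1$ implies $m=0$. ∎

## Appendix B. Overlaps of Gaussian words

Here we prove Lemma 3. Let $n=O(\log d)$ bound all word lengths.

**One matrix–** For a single Ginibre matrix $G$, put
$$
\Delta^{\rm R}_{j,k}=\langle G^jv,G^kv\rangle-1_{j=k},
$$
and define $\Delta^{\rm L}_{j,k}$ in the same way with $G^T$. Apply the Gram–Schmidt procedure of Section 4.2 to $v,Gv,\dots,G^nv$. For $k<n$ it gives
$$
Ge_k=\xi_{k+1}e_{k+1}+\sum_{i\le k}g_{ik}e_i,\qquad g_{ik}\sim\mathcal N(0,1/d),\quad d\xi_{k+1}^2\sim\chi^2_{d-k-1}.
$$
On these vectors, $G$ is the shift $e_k\mapsto e_{k+1}$ plus a matrix $W$ with $O(n^2)$ entries, each of sub-Gaussian norm $O(d^{-1/2})$. Therefore
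$$
|\Delta^{\rm R}_{j,k}|\le(1+\|W\|)^{2n}-1,\qquad\|\Delta^{\rm R}_{j,k}\|_{L^p}=O_p(n^3d^{-1/2}). \tag{17}
$$
The same moment bound holds for $\Delta^{\rm L}$.

**Several matrices–** By orthogonal invariance, take $v$ to be a coordinate vector. Wick's formula writes the expectation of a product of overlaps as a sum over pairings $\pi$ of the letter positions. A pairing contributes zero unless paired letters agree. If they agree, it contributes its one-matrix value $V(\pi)\ge0$, which does not depend on the letters.

In an overlap of two words $w,t$ of equal length, call the pairing of $w_i$ with $t_i$ for all $i$ the *ladder*. Since $\mathbb E\,G^TG=\mathbb E\,GG^T=\mathbb 1$, the ladder contributes exactly the factor $1_{w=t}$. By inclusion–exclusion, the expectation of a product of deviations $\delta$ is the sum over those pairings that contain the ladder of none of the factors.

Let $X$ be the double sum in Lemma 3, and expand $\mathbb EX^{2p}$. There are $2p(j+k)$ summed letters. In a given pairing, each is matched either to a fixed letter or to another summed letter. At most $q^{p(j+k)}$ assignments are therefore compatible with the pairing. Since $|F|\le1$ and $V(\pi)\ge0$,
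$$
\mathbb EX^{2p}\le q^{p(j+k)}\sum_{\pi\ \text{without ladders}}V(\pi)=q^{p(j+k)}\,\mathbb E\big(\Delta^{\rm L}_{j,|s|}\,\Delta^{\rm R}_{k,|t|}\big)^{2p}.
$$
Cauchy–Schwarz and (17) give the third bound of the lemma.

For the single sum, the same count bounds the $2p$th moment by $q^{pk}\,\mathbb E(\Delta_{k,|t|})^{2p}$. For one deviation there are no summed letters, and the bound is $\mathbb E(\Delta_{|w|,|t|})^{2p}$. With (17), these give the other two bounds. ∎
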